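\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\renewcommand{\thesection}{\arabic{section}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Exp}{\operatorname{Exp}}
\newcommand{\Log}{\operatorname{Log}}
\newcommand{\grad}{\operatorname{grad}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\regret}{\mathrm{Regret}_T}
\newcommand{\sumt}{\sum_{t=1}^T}

\begin{document}

\title{Curvature-Independent Regret on Hadamard Manifolds:
A Reduction to the Euclidean Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sahinoglu and Shahrampour proved that online gradient descent on a Hadamard
manifold has regret $O(\sqrt T)$ for horospherically convex (h-convex) losses
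and $O(\log T)$ for strongly h-convex losses, with constants free of curvature.
We give one short proof of both theorems, with the same constants. Each
gradient step is viewed in the tangent space at the point where it \emph{ends}.
There, nonexpansiveness of the logarithmic map yields the inequalities of the
Euclidean analysis. The proof needs neither the horospherical law of cosines
nor Stewart's inequality, and it uses nothing about Busemann functions beyond
their definition.
\end{abstract}

\section{Introduction}

Sequential decisions often take values in a curved space. Covariance matrices
estimated from a stream and hyperbolic embeddings of hierarchical data are two
examples, and both live on Hadamard manifolds. The basic method for such
problems is Riemannian online gradient descent (ROGD). For geodesically convex
(g-convex) losses, its regret bounds carry a factor that grows as the curvature
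becomes more negative \cite{wang}.

Sahinoglu and Shahrampour \cite[Theorems 3.3 and 3.5]{ss} removed this factor
for h-convex and strongly h-convex losses. Their proofs control the squared
distance from the iterate to the comparator, using a different geometric
inequality for each class of losses.

In this letter we replace that distance by the length of a tangent vector.
Both inequalities then become unnecessary, and what remains is the Euclidean
calculation. The theorems and the algorithm are not new; our contribution is
the proof.
\begin{itemize}
\item Section~\ref{sec:problem} gives the definitions and proves our only
lemma, which turns a step on the manifold into a Euclidean step.
\item Section~\ref{sec:theory} deduces both regret bounds and compares the
argument with the earlier ones.
\end{itemize}

\subsection{Literature Review}

\textbf{Riemannian Optimization.}
Curvature enters the usual g-convex analysis through the comparison inequality
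of Zhang and Sra \cite{zs}. Lewis, L\'opez-Acedo and Nicolae \cite{lln} avoided
it for objectives with horospherically convex sublevel sets. H-convex functions
were introduced independently by Goodwin et al.\ \cite{glln}, in the wider
setting of Hadamard spaces, and by Criscitiello and Kim \cite{ck}, who also
defined strong h-convexity. Both papers obtain Euclidean rates for subgradient
methods.

\textbf{Online Riemannian Optimization.}
The Euclidean calculations that we use are those of Zinkevich \cite{zink} and
of Hazan, Agarwal and Kale \cite{hak}. Wang et al.\ \cite{wang} carried them
over to g-convex losses. The closest work is \cite{ss}, together with its
distributed extension \cite{css}, which relies on the same two geometric
inequalities.

\textbf{Origin of the Ideas.}
Comparing triangles at the end of a step is standard for proximal and implicit
methods \cite{fo,rmp}. That point also appears inside the proofs of
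\cite[Lemma 2]{ck} and \cite[Lemma 2.4]{ss}. For a step of length zero, our
lemma is the known fact that h-convexity implies g-convexity
\cite[Proposition 2]{ck}; see also \cite[Eq.~(4.1)]{han}. What we add is to
write the support inequality itself in the tangent space at the end of the
step, and to telescope the resulting Euclidean lengths.

\section{Problem Formulation}\label{sec:problem}

\subsection{Online Optimization}

In round $t=1,\dots,T$, a learner picks a point $x_t$ in a subset $X$ of a
manifold $M$ and is then shown a loss $f_t:M\to\mathbb R$. Its regret against a
comparator $u\in X$, and its static regret, are
\begin{align*}
\regret(u)&:=\sumt\big(f_t(x_t)-f_t(u)\big),\\
\regret&:=\sup_{u\in X}\regret(u).
\end{align*}

\subsection{Riemannian Optimization}

Throughout, $M$ is a Hadamard manifold: it is complete, simply connected and of
nonpositive sectional curvature. Each exponential map $\Exp_p:T_pM\to M$ is a
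diffeomorphism, with inverse $\Log_p$. Our one comparison fact is that $\Log_p$
is nonexpansive:
\begin{equation}\label{eq:log}
d(a,b)\ge\norm{\Log_p a-\Log_p b}\qquad(p,a,b\in M),
\end{equation}
with equality when $a=p$. This is the textbook law of cosines
\cite[\S6.2]{petersen}, which \cite{ss} and \cite{ck} also take as given.

\begin{definition}[Support functions \cite{ck}]
For $x,u\in M$, $g\in T_xM$ and $\mu>0$, let $c(s):=\Exp_x(-sg)$ and
\begin{align*}
B_{x,g}(u)&:=\lim_{s\to\infty}\norm g\,\big(d(c(s),u)-s\norm g\big),\\
Q^\mu_{x,g}(u)&:=\frac\mu2\,d^2\big(c(1/\mu),u\big)-\frac{\norm g^2}{2\mu}.
\end{align*}
Thus $B_{x,g}$ is the Busemann function of the ray from $x$ in direction $-g$,
scaled by $\norm g$, and $B_{x,0}=0$. We set $Q^0_{x,g}:=B_{x,g}$.
\end{definition}

\begin{definition}[H-convexity \cite{glln,ck}]
Let $\mu\ge0$. Call $g\in T_xM$ a \emph{$\mu$-h-subgradient} of
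$f:M\to\mathbb R$ at $x$ if
\[
f(u)-f(x)\ge Q^\mu_{x,g}(u)\qquad\text{for all }u\in M.
\]
A function that has one at every point is \emph{h-convex} if $\mu=0$, and
\emph{$\mu$-strongly h-convex} if $\mu>0$.
\end{definition}

Both support functions depend on $u$ only through its distances to points of
the geodesic $c$, and they are nondecreasing in those distances. A logarithmic
map based at \emph{any} point of $c$ straightens $c$ and can only shorten the
distances, so it preserves the support inequality. We choose the base point at
the end of the step.

\begin{lemma}[Flattening a step]\label{lem:flat}
Let $\mu,\eta\ge0$ and $u\in M$. Let $g$ be a $\mu$-h-subgradient of $f$ at
$x$, and put $p:=\Exp_x(-\eta g)$. There are $y,h\in T_pM$ with
$\norm h=\norm g$ such that
\begin{gather}
\norm y\le d(x,u),\qquad \norm{y-\eta h}=d(p,u),\label{eq:lengths}\\
f(x)-f(u)\le\ip hy-\frac\mu2\norm y^2.\label{eq:support}
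\end{gather}
\end{lemma}

\begin{proof}
With $c(s)=\Exp_x(-sg)$, take
\[
h:=-c'(\eta),\qquad y:=\Log_p x-\Log_p u.
\]
Since $c$ is a geodesic with $c(\eta)=p$, we have $\norm h=\norm g$ and
$\Log_p c(s)=(\eta-s)h=\Log_p x-sh$. By \eqref{eq:log},
\begin{equation}\label{eq:line}
d(c(s),u)\ge\norm{y-sh}\qquad\text{for all }s,
\end{equation}
with equality at $s=\eta$. The values $s=0$ and $s=\eta$ give
\eqref{eq:lengths}. If $\mu>0$, the value $s=1/\mu$ gives
\[
Q^\mu_{x,g}(u)\ge\frac\mu2\norm{y-h/\mu}^2-\frac{\norm h^2}{2\mu}
=\frac\mu2\norm y^2-\ip hy.
\]
If $\mu=0$, then \eqref{eq:line} and Cauchy--Schwarz give
$\norm g\,d(c(s),u)\ge\ip h{sh-y}=s\norm g^2-\ip hy$ for all $s$, so
$B_{x,g}(u)\ge-\ip hy$. In both cases \eqref{eq:support} follows.
\end{proof}

For $\eta=0$ the construction gives $h=g$ and $y=-\Log_xu$, so
\eqref{eq:support} implies
\begin{equation}\label{eq:sub}
f(\Exp_x w)-f(x)\ge\ip gw\qquad\text{for all }w\in T_xM.
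\end{equation}
Letting $w\to0$ along each direction shows that $g=\grad f(x)$ if $f$ is
differentiable at $x$. Taking $w=\varepsilon g$ with small $\varepsilon>0$
shows that $\norm g\le L$ if $f$ is $L$-Lipschitz near $x$.

\section{Theoretical Analysis}\label{sec:theory}

\subsection{Technical Assumptions}

\begin{assumption}\label{as:set}
The set $X\subseteq M$ is nonempty, closed and g-convex, and has diameter at
most $D$.
\end{assumption}

Closedness is implicit in \cite{ss}, since the nearest-point projection $P_X$
must exist. As there, we use the standard property \cite{bacak}
\begin{equation}\label{eq:proj}
d(P_Xz,u)\le d(z,u)\qquad(z\in M,\ u\in X).
\end{equation}
This too follows from \eqref{eq:log}. First-order optimality of $q=P_Xz$ gives
$\ip{\Log_qz}{\Log_qu}\le0$, and hence
$d(z,u)\ge\norm{\Log_qz-\Log_qu}\ge\norm{\Log_qu}$.

\begin{assumption}\label{as:lip}
Each $f_t$ is $L$-Lipschitz on a neighborhood of $X$.
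\end{assumption}

This includes losses that are $L$-Lipschitz on $M$. As in \cite{css}, we state
the condition locally; a strongly h-convex function grows quadratically, so it
cannot be Lipschitz on all of $M$. No lower bound on the curvature is assumed.

\subsection{Algorithm}

Given $x_1\in X$ and step-sizes $\eta_t>0$, ROGD \cite{wang} computes
\begin{equation}\label{eq:rogd}
p_t=\Exp_{x_t}(-\eta_tg_t),\qquad x_{t+1}=P_X(p_t).
\end{equation}
We let $g_t$ be any $\mu$-h-subgradient of $f_t$ at $x_t$, with $\mu=0$ for
h-convex losses. By \eqref{eq:sub}, $\norm{g_t}\le L$, and
$g_t=\grad f_t(x_t)$ whenever the gradient exists. So \eqref{eq:rogd} includes
Algorithm~1 of \cite{ss}.

\subsection{Main Results}

Fix $u\in X$. Let $y_t,h_t$ be the vectors that Lemma~\ref{lem:flat} provides
for round $t$. For $t<T$, \eqref{eq:lengths} and \eqref{eq:proj} give
\begin{equation}\label{eq:chain}
\norm{y_{t+1}}\le d(x_{t+1},u)\le d(p_t,u)=\norm{y_t-\eta_th_t}.
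\end{equation}
With $y_{T+1}:=0$, the outer inequality also holds for $t=T$. Only norms pass
from one round to the next, so it does not matter that the tangent spaces
differ.

Inequalities \eqref{eq:support} and \eqref{eq:chain} are the two on which the
Euclidean analysis rests, with the comparator at the origin. Squaring
\eqref{eq:chain} gives
$2\eta_t\ip{h_t}{y_t}\le\norm{y_t}^2-\norm{y_{t+1}}^2+\eta_t^2\norm{g_t}^2$,
so by \eqref{eq:support},
\begin{multline}\label{eq:step}
f_t(x_t)-f_t(u)\le\frac{\eta_t}2\norm{g_t}^2\\
+\frac12\Big(\frac1{\eta_t}-\mu\Big)\norm{y_t}^2
-\frac1{2\eta_t}\norm{y_{t+1}}^2.
\end{multline}

\begin{theorem}[{H-convex losses \cite[Theorem 3.3]{ss}}]
Under Assumptions~\ref{as:set} and~\ref{as:lip}, let every $f_t$ be h-convex
and let $\eta_t=\eta$. Then, for all $u\in X$,
\begin{align*}
\regret(u)&\le\frac{d^2(x_1,u)}{2\eta}+\frac\eta2\sumt\norm{g_t}^2\\
&\le\frac{D^2}{2\eta}+\frac{\eta L^2T}2.
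\end{align*}
In particular, $\eta=1/\sqrt T$ gives $\regret\le\frac12(D^2+L^2)\sqrt T$.
\end{theorem}

\begin{proof}
Sum \eqref{eq:step} with $\mu=0$. Its second line telescopes to
$\norm{y_1}^2/(2\eta)$, and $\norm{y_1}\le d(x_1,u)$ by \eqref{eq:lengths}.
\end{proof}

\begin{theorem}[{Strongly h-convex losses \cite[Theorem 3.5]{ss}}]
Under Assumptions~\ref{as:set} and~\ref{as:lip}, let every $f_t$ be
$\mu$-strongly h-convex and let $\eta_t=1/(\mu t)$. Then
\[
\regret\le\sumt\frac{\norm{g_t}^2}{2\mu t}\le\frac{L^2}{2\mu}(1+\log T).
\]
\end{theorem}

\begin{proof}
The second line of \eqref{eq:step} is now
$\frac\mu2\big((t-1)\norm{y_t}^2-t\norm{y_{t+1}}^2\big)$, which sums to zero.
Finally, $\sumt 1/t\le1+\log T$.
\end{proof}

\begin{remark}[Why no curvature factor appears]
In the tangent space at $x_t$, inequality \eqref{eq:log} bounds $d(p_t,u)$ from
below. The analysis needs an upper bound, and \cite{zs,wang} pay a curvature
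factor to obtain one. In the tangent space at $p_t$, this distance is exact,
and every distortion has the favorable sign.
\end{remark}

\begin{remark}[Comparison with earlier proofs]
The proofs in \cite{ss,css} rest on two intermediate inequalities.
\begin{itemize}
\item For $\mu=0$, they cite the horospherical law of cosines
\cite[Lemma 2]{ck}. Its proof combines the convexity of Busemann functions, a
formula for their gradients, the strong convexity of squared distance, and
quadratic growth around a minimizer. Here one use of Cauchy--Schwarz in
\eqref{eq:line} takes its place.
\item For $\mu>0$, they use Stewart's inequality \cite[Lemma 2.4]{ss}. They
check that $p_t$ lies between $x_t$ and $\Exp_{x_t}(-g_t/\mu)$, solve for one
side of a triangle, and substitute three segment lengths. Here we set
$s=1/\mu$ in \eqref{eq:line} and expand a square. This requires neither
$\eta_t\le1/\mu$ nor $g_t\ne0$.
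\end{itemize}
Stewart's inequality is a rescaling of the CAT(0) inequality, which is also the
basis of the metric approach to the case $\mu=0$ in \cite{glln}. Our argument
does not pass through it in either form. The identification of h-subgradients
with gradients, quoted in \cite{ss} from \cite[Proposition 2]{ck}, is the case
$\eta=0$ of Lemma~\ref{lem:flat}.
\end{remark}

\section{Conclusions}

Viewed from its endpoint, a gradient step on an h-convex loss satisfies the
same inequalities as a Euclidean gradient step on a convex loss. Both regret
bounds of \cite{ss} follow from this observation, with their original
constants. Since \eqref{eq:support} and \eqref{eq:chain} hold for all positive
step-sizes, any other Euclidean regret bound that uses only these inequalities
and the bounds $D$ and $L$ transfers in the same way. For numerical experiments
with the algorithm, we refer to \cite{ss}.

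\end{document}
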